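# WORST-CASE PHASE TRANSITIONS FOR CLASSIFICATION WITH COMPRESSED POISSON SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much of the classification gain from Poisson side information survives compression. The signal of interest follows a Gaussian mixture model, and in the low-noise limit its measurements leave a graph $G$ of confusable classes. The side information is reduced to $m$ features by an optimally designed nonnegative kernel that does not amplify the counts. Suppose that the word distributions of confusable classes have squared Hellinger distance at least $\epsilon$. For every fixed $G$ and $m$, we find the worst-case fraction of the error exponent that is retained, up to constant factors. It is of order $1/\log(1/\epsilon)$ if $m$ is at least the number of edges in a maximal forest of $G$. Otherwise it is of order $\epsilon^{1/r}$, where the integer $r$ is obtained by packing small trees into $G$. For $K$ mutually confusable classes and $h=K-1-m\ge1$, it equals $\lfloor m/h\rfloor+\lceil m/h\rceil$.

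***Index Terms***— Side information, Poisson model, kernel design, Bhattacharyya bound, phase transition

## 1. INTRODUCTION

Count data, such as the words annotating an image, are a common source of side information. Wang, Renna, Yuan, Rodrigues, Calderbank and Carin [1] study the classification of a compressively measured Gaussian mixture model (GMM) signal with exponential family side information. Their Theorem 2 multiplies each term of the Bhattacharyya bound by a factor $e^{-B_2}\le1$. It leaves open how large $B_2$ can be made with a given number of side information features, and their Poisson experiment uses uncompressed counts. Feature counts for jointly Gaussian mixtures are studied in [2, 3], and Poisson projections in [4, 5].

The closest results come from decentralized detection [6]. For two distributions at squared Hellinger distance $\epsilon$, a binary quantizer retains a fraction of order $1/\log(1/\epsilon)$ of that distance, and this is tight. This is due to Bhatt, Nazer, Ordentlich and Polyanskiy [7] and to Pensia, Jog and Loh [8]; see [9] for other divergences. For more classes, [7] treats mutual information, whose loss remains logarithmic, while [8] concentrates on the growth of the sample complexity with the number of classes. The Hellinger embeddings of [10] are not required to be channels.

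For a fixed number of classes, these methods give two guarantees on the minimum distance. A single feature that preserves total variation retains a fraction of order $\epsilon$. One feature per pair of classes retains a fraction of order $1/\log(1/\epsilon)$.

Here we find the exact worst-case order for every fixed number of features and every pattern of confusable classes. A family of examples bounds what any nonnegative, nonamplifying kernel can achieve in the Poisson case of [1, Theorem 2], and a kernel design matches it. The result also gives the worst-case sample complexity of testing a fixed number of hypotheses with identical quantizers.

## 2. SYSTEM MODEL AND PROBLEM STATEMENT

We use the model of [1, Section 4] with Poisson side information. As in the experiment there, the two labels coincide. They take $K\ge2$ values, each with positive probability. Given class $i$, the signal $\mathbf x_1$ follows a finite GMM, and the observations

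$$\mathbf y_1=\mathbf\Phi_1\mathbf x_1+\mathbf w,\quad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_{m_1}),\qquad \mathbf y_2\sim\mathrm{Pois}(T\,\mathbf\Phi p_i)$$

are independent. The *topic* $p_i$ is a probability vector on $n$ words, and $T$ is the expected document length.

The kernel $\mathbf\Phi\in\mathbb R^{m\times n}$ is *admissible* if its entries are nonnegative and its column sums are at most one, as in [4]. Such a kernel routes each count at random to one output or discards it. The kernel may depend on the topics.

A *feature* is a row vector $\phi\in[0,1]^n$. For a pair of classes $e=ij$, define

$$d_\phi(e)=\big|\sqrt{\phi p_i}-\sqrt{\phi p_j}\big|,\qquad H_e(\mathbf\Phi)=\sum_{\phi\text{ row of }\mathbf\Phi}d_\phi(e)^2 .$$

The exponent $B_2$ of [1] is $TH_e(\mathbf\Phi)/2$.

Define the *confusability graph* $G$ on the classes as follows. Join $i$ and $j$ if some mixture component of $i$ and some mixture component of $j$ have the same affine support after projection by $\mathbf\Phi_1$. We assume that $G$ has an edge, and put

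$$\beta(\mathbf\Phi)=\min_{e\in G}H_e(\mathbf\Phi).$$

**Proposition 1.** *The error probability of the maximum a posteriori classifier satisfies*

$$c\,e^{-T\beta(\mathbf\Phi)}\le\lim_{\sigma\to0}P_{err}\le K^2e^{-T\beta(\mathbf\Phi)/2},$$

*where $c>0$ does not depend on $T$, $\mathbf\Phi$ or the topics.*

*Proof.* The limit exists because $P_{err}$ is monotone in $\sigma$. Let $a_{ij}(\sigma)$ be the Bhattacharyya coefficient of the laws of $\mathbf y_1$ under classes $i$ and $j$. Data processing and upper semicontinuity under weak convergence give $a_{ij}(\sigma)\to a_{ij}(0)$. Two Gaussian laws are equivalent if their affine supports agree, and mutually singular otherwise. Hence $a_{ij}(0)>0$ exactly when $ij\in G$.

The coefficient for $(\mathbf y_1,\mathbf y_2)$ is $A_{ij}=a_{ij}(\sigma)e^{-TH_{ij}(\mathbf\Phi)/2}$. The claim follows from the classical bounds [11]

$$\tfrac12\pi_{\min}\max_{i\ne j}A_{ij}^2\le P_{err}\le\sum_{i\ne j}A_{ij},$$

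where $\pi_{\min}$ is the smallest class probability. ∎

Thus $\beta(\mathbf\Phi)$ is the true error exponent up to a factor of two. Our object of study is the fraction of it that optimal design can guarantee:

$$\rho_G(m,\epsilon)=\inf_{n,\ (p_i):\ \beta(\mathbf I)\ge\epsilon}\ \ \max_{\mathbf\Phi\in\mathbb R^{m\times n}\text{ admissible}}\ \frac{\beta(\mathbf\Phi)}{\beta(\mathbf I)} .$$

For $e=ij$ and a word $w$, write

$$b_e(w)=\big(\sqrt{p_i(w)}-\sqrt{p_j(w)}\big)^2,\qquad f_e(w)=\frac{p_i(w)-p_j(w)}{p_i(w)+p_j(w)},$$

with $0/0=0$, and let $H_e=H_e(\mathbf I)=\sum_wb_e(w)$. We repeatedly use

$$\frac{(u-v)^2}{2(u+v)}\le(\sqrt u-\sqrt v)^2\le\frac{(u-v)^2}{u+v}\qquad(u,v\ge0)\tag{1}$$

and the following consequence of Minkowski's inequality:

$$d_\phi(e)^2\le\sum_w\phi(w)b_e(w).\tag{2}$$

In particular, $\rho_G\le1$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $K$ and $m$.

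## 3. PHASE TRANSITIONS OF THE ERROR EXPONENT

Call a forest *$r$-bounded* if each of its trees has at most $\lfloor r/2\rfloor$ edges, except that one tree may have $\lceil r/2\rceil$ edges. Let $\nu_r$ be the largest number of edges in an $r$-bounded forest contained in $G$. Then

$$1=\nu_1\le\nu_2\le\cdots\le\nu_\infty .$$

Here $\nu_2$ is the matching number of $G$, and $\nu_\infty$ is $K$ minus the number of connected components. Also, $\nu_r=\nu_\infty$ for $r\ge2K$.

**Theorem 1.** *Let $G$ be a graph on $K$ vertices with at least one edge, let $m\ge1$, and let $0<\epsilon\le1/2$. Then, with constants depending only on $K$ and $m$,*

$$\rho_G(m,\epsilon)\asymp\begin{cases}\epsilon^{1/r},&\nu_r\le m<\nu_{r+1},\\[2pt] 1/\log(1/\epsilon),&m\ge\nu_\infty .\end{cases}\tag{3}$$

*In the first case we also have, for an absolute constant $C$,*

$$\frac{K^{-C}\,\epsilon^{1/r}}{\log^2(4/\epsilon)}\le\rho_G(m,\epsilon)\le2m\,(2K\epsilon)^{1/r}.\tag{4}$$

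The polynomial loss arises because Poisson noise grows with the intensity. A word that is rare and informative for one pair of classes may be frequent for another pair. It then masks any evidence about that second pair which shares its feature.

We prove the upper bounds on $\rho_G$ here and the lower bounds in Section 4.

### 3.1. Topics that force a polynomial loss

Suppose that $m<\nu_{r+1}$. Put $\delta=2K\epsilon$, $\tau=\delta^{1/r}$ and $a=1/(4K)$. We may assume $\tau\le1/2$, since otherwise the upper bound in (4) exceeds one.

Choose an $(r+1)$-bounded forest $F\subseteq G$ with exactly $m+1$ edges, and regard uncovered vertices as trees without edges. In each tree, number the edges $l=0,1,\dots$ and give edge number $l$ the weight $\lambda_e=\tau^{r-2l}$. One tree has at most $\lfloor r/2\rfloor+1$ edges, and two trees together have at most $r+1$. Therefore $\delta\le\lambda_e\le1$, and distinct edges with $\lambda_e\le\lambda_{e'}$ satisfy

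$$\lambda_e\le\tau^2\lambda_{e'}\ \text{ in the same tree},\qquad \lambda_e\lambda_{e'}\le\tau^2\ \text{ in different trees}.\tag{5}$$

The vocabulary has two words $e^+,e^-$ for each $e\in F$, one marker word for each tree, and one filler word. Deleting $e$ splits its tree into two parts. Let $s_e(i)=1$ on one part and $s_e(i)=-1$ on the other. For a class $i$ in the tree $\mathcal T$, set

$$p_i(e^\pm)=\begin{cases}a\big(\lambda_e\pm s_e(i)\sqrt{\delta\lambda_e}\big),&e\in\mathcal T,\\ a,&e\notin\mathcal T.\end{cases}$$

Give mass $a$ to the marker of $\mathcal T$ and zero to the other markers. The remaining mass goes to the filler. It exceeds $1/2$ and is the same for all classes in $\mathcal T$.

Classes in different trees have $H_{ij}\ge2a$. Distinct classes in the same tree have opposite signs for some edge, so (1) gives $H_{ij}\ge2a\delta=\epsilon$. Hence $\beta(\mathbf I)\ge\epsilon$.

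Fix a feature $\phi$. For $e=ij\in F$, put

$$\phi_e=\max\{\phi(e^+),\phi(e^-)\},\qquad z_e=\phi(p_i+p_j).$$

Say that $\phi$ *serves* $e$ if $a\phi_e^2\lambda_e>\tau z_e$. The topics $p_i$ and $p_j$ differ only on $e^\pm$, so $|\phi(p_i-p_j)|\le2a\phi_e\sqrt{\delta\lambda_e}$. If $\phi$ does not serve $e$, then (1) gives

$$d_\phi(e)^2\le4a\delta\tau=2\epsilon\tau.\tag{6}$$

We claim that no feature serves two distinct edges $e,e'\in F$.

- Suppose that they lie in the same tree, with $\lambda_e\le\tau^2\lambda_{e'}$. Then $\sqrt{\delta\lambda_{e'}}\le\lambda_{e'}/2$, so both $z_e$ and $z_{e'}$ are at least $a\phi_{e'}\lambda_{e'}$. Serving $e'$ forces $\phi_{e'}>\tau$. Serving $e$ then forces $\lambda_e>\tau\phi_{e'}\lambda_{e'}>\tau^2\lambda_{e'}$, a contradiction.
- Suppose that they lie in different trees. Then $z_e\ge a\phi_{e'}$ and $z_{e'}\ge a\phi_e$. Serving both gives $\phi_e^2\lambda_e>\tau\phi_{e'}$ and $\phi_{e'}^2\lambda_{e'}>\tau\phi_e$. Multiplying yields $\lambda_e\lambda_{e'}>\tau^2$, contrary to (5).

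Any $m$ features therefore leave some edge of $F$ unserved. By (6), every admissible kernel has $\beta(\mathbf\Phi)\le2m\epsilon\tau$. This proves the upper bound in (4). ∎

### 3.2. Topics that force a logarithmic loss

This bound is the two-class result of [7, 8], and we include a short proof. Let $M\asymp\log(1/\epsilon)$ be the largest integer with $2M4^{-M}\ge\epsilon$. For one edge $e=ij$, set

$$p_i(l^\pm)=4^{-l}\pm2^{-l-M},\qquad p_j(l^\pm)=4^{-l}\mp2^{-l-M},\qquad1\le l\le M,$$

and put the remaining mass on a filler word. Concentrate every other topic on a word of its own. By (1), $\beta(\mathbf I)=H_e\ge2M4^{-M}\ge\epsilon$.

For a feature $\phi$, let $z=\phi(p_i+p_j)$. Then $\phi(l^\pm)\le\min\{1,4^lz\}$, so

$$|\phi(p_i-p_j)|\le2^{1-M}\sum_l\min\{2^{-l},2^lz\}\le2^{3-M}\sqrt z .$$

Thus $d_\phi(e)^2\le64\cdot4^{-M}$, and $\rho_G(m,\epsilon)\le32m/M$. ∎

## 4. KERNEL DESIGN

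Fix the topics, and write $\beta=\beta(\mathbf I)\in[\epsilon,2]$ and $L=\log(4/\beta)$. Each design below consists of fewer than $K$ features. Dividing them by $K$ and adding zero rows gives an admissible kernel.

### 4.1. The logarithmic regime

We begin with binning by likelihood ratio, as in [7, 8].

**Lemma 1.** *For each edge $e$, the words can be partitioned into $O(L)$ bins so that merging the cells of this partition, or of any refinement, retains at least $H_e/16$. In particular, some feature has $d_\phi(e)^2\ge c_1\beta/L$, where $c_1>0$ is absolute.*

*Proof.* Put the words with $f_e^2\le\beta/4$ in one bin. By (1), they contribute at most $\beta/2\le H_e/2$. Bin the others by the sign of $f_e$ and by $\lfloor\log_2|f_e|\rfloor$.

Let $A$ be a subset of one of the latter bins. After merging $A$, the value of $f_e$ is a weighted average of its values on $A$. Its magnitude is therefore at least $\frac12\max_A|f_e|$. By (1), the merged word contributes at least $\frac18\sum_Ab_e$. Sum over the cells for the first claim, and take the best bin for the second. ∎

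Put $\alpha=\sqrt{c_1\beta/L}$. Start with no features. While some edge $e$ has $d_\phi(e)\le\alpha/K$ for all chosen $\phi$, select that edge and add its feature from Lemma 1.

The selected edges form a forest. Indeed, on a cycle, the feature of the earliest selected edge would give that edge length at least $\alpha$ and every other edge length at most $\alpha/K$. This violates the triangle inequality for $d_\phi$.

The procedure thus stops with at most $\nu_\infty$ features, and it gives $\beta(\mathbf\Phi)\gtrsim\beta/L$. This completes the second case of (3).

### 4.2. The polynomial regime

The following statement will be applied after a preliminary reduction of the vocabulary.

**Proposition 2.** *Let $p_1,\dots,p_K$ be nonnegative vectors of mass at most one on $n$ words, with $H_e\ge\gamma>0$ for all $e\in G$. Let $1\le r\le2K$ and*

$$c_0=\frac{1}{K^2\min\{n,2^{K^2}\}} .$$

*There are at most $\nu_r$ features such that every edge $e$ satisfies, for one of them,*

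$$d_\phi(e)^2\ge c_0^{\,C}\min\{\gamma/n,\ \gamma^{1+1/r}\},$$

*where $C$ is an absolute constant.*

In Lemmas 2–4 we work under these hypotheses, and $\lesssim$ and $\gtrsim$ hide only fixed powers of $c_0$. These absorb absolute constants and fixed powers of $K$.

The first lemma extracts a forest by a greedy procedure in the manner of Kruskal's algorithm. If its trees are small, few features are needed. If a tree is large, its classes are close after reweighting and can share features.

**Lemma 2.** *For every subgraph $G'\subseteq G$, there are a forest $F\subseteq G'$ and weights $\theta\in[0,1]^n$ such that, with $H^\theta_e=\sum_w\theta(w)b_e(w)$:*

*(a) there are at most $|F|$ words such that each $e\in G'$ has $b_e(w)\ge c_0\gamma/n$ for one of them;*

*(b) $H_e^\theta\ge c_0\gamma$ for every $e\in G'$;*

*(c) $H^\theta_e\le K\gamma$ for every $e\in F$.*

*Proof.* Let $E_1$ be the edge set of $G'$. While $E_l\ne\emptyset$, choose $e_l\in E_l$ minimizing $H_e$. Define the *pattern* of a word $w$ to be

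$$\{e\in E_l:\ b_e(w)\ge K^{-2}b_{e_l}(w)\}.$$

At most $\min\{n,2^{K^2}\}$ patterns occur. Hence there is a pattern $D_l$ whose set of words $W_l$ satisfies $\sum_{W_l}b_{e_l}\ge K^2c_0H_{e_l}$. Set $E_{l+1}=E_l\setminus D_l$. Since $e_l\in D_l$, the process terminates, and the sets $D_l$ partition $E_1$. By construction,

$$\sum_{W_l}b_e\ge c_0H_{e_l}\quad(e\in D_l),\qquad \sum_{W_l}b_e\le K^{-2}\sum_{W_l}b_{e_l}\quad(e\in E_{l+1}).\tag{7}$$

Let $F=\{e_1,e_2,\dots\}$. If $F$ contained a cycle with earliest edge $e_l$, the second inequality in (7) would violate the triangle inequality for the pseudometric $(\sum_{W_l}b_{ij})^{1/2}$. So $F$ is a forest.

For (a), choose from each $W_l$ a word maximizing $b_{e_l}$. It has $b_{e_l}(w)\ge K^2c_0\gamma/n$, and hence $b_e(w)\ge c_0\gamma/n$ for all $e\in D_l$.

Next set $\theta=\max_l(\gamma/H_{e_l})\mathbf 1_{W_l}$. The first inequality in (7) gives (b).

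For (c), we have $\sum_{W_l}b_{e_k}\le H_{e_l}$ for all $k,l$. If $k\le l$, this holds because $H_{e_k}\le H_{e_l}$. If $k>l$, it follows from (7). Multiply by $\gamma/H_{e_l}$ and sum over the fewer than $K$ indices $l$. ∎

The next lemma is the usual random combination argument for avoiding cancellation.

**Lemma 3.** *Given features $\phi_1,\dots,\phi_N$ with $N\le K^2$, there is a feature $\psi\le\frac1N\sum_l\phi_l$ such that, for all $i,j$,*

$$|\psi(p_i-p_j)|\ge K^{-4}\max_l|\phi_l(p_i-p_j)| .$$

*Proof.* Take $\psi=\frac1N\sum_l\xi_l\phi_l$ with independent uniform $\xi_l\in[0,1]$. For a given pair, condition on all coefficients except that of the largest term. The inequality then fails with probability at most $2/K^2$. There are fewer than $K^2/2$ pairs. ∎

Apply Lemma 3 to the indicators of the Scheffé sets $\{w:p_i(w)>p_j(w)\}$, over all ordered pairs. By (1), the resulting feature $\psi_*$ satisfies

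$$d_{\psi_*}(ij)^2\gtrsim\|p_i-p_j\|_1^2\quad\text{for all }i,j.\tag{8}$$

Now put $q=\lfloor r/2\rfloor$, $\delta=c_0\gamma/4<1$ and $\tau=\delta^{1/r}$.

**Lemma 4.** *Let $G'$, $F$ and $\theta$ be as in Lemma 2, and let $S$ be the vertex set of a subtree of $F$. There are $q$ features with the following property, once $\psi_*$ is added to them when $r$ is odd. Every edge $e\in G'$ with an endpoint in $S$ has $d_\phi(e)^2\gtrsim\delta\tau$ for one of these features.*

*Proof.* Let $e=ij$ with $i\in S$. Give the words the weights $\omega_e=\theta\,(p_i+p_j)f_e^2$. By (1) and Lemma 2(b), the total weight is at least $4\delta$.

Suppose first that the words with $|f_e|\le\tau^q$ have weight greater than $2\delta$. Their weight is at most $2\tau^{2q}$, which equals $2\delta$ for even $r$. So $r$ is odd. Their weight is also at most $\tau^q\|p_i-p_j\|_1$, whence

$$\|p_i-p_j\|_1^2\ge4\delta^2\tau^{-2q}=4\delta\tau .$$

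By (8), $\psi_*$ suffices for this edge.

Otherwise $q\ge1$, and for some sign and some index $u\in\{0,\dots,q-1\}$, the set

$$A_e=\{w:\ \tau^{u+1}<\pm f_e(w)\le\tau^u\}$$

has weight at least $\delta/q$. Choose $\kappa_e\le1$ with $\kappa_e\,\omega_e(A_e)=\delta/q$, and define

$$\phi^e=\kappa_e\,\tau^{-u}\,\theta\,|f_e|\,\mathbf 1_{A_e}.$$

Then $0\le\phi^e\le\theta$, and

$$|\phi^e(p_i-p_j)|=\delta\tau^{-u}/q,\qquad \phi^ep_i\le\delta\tau^{-2u-1}/q .$$

The second bound extends to the whole of $S$. For $i'\in S$, apply (2) and then Lemma 2(c) along the path from $i$ to $i'$. This gives

$$d_{\phi^e}(ii')\le\sqrt{H^\theta_{ii'}}\le K\sqrt{K\gamma}\lesssim\sqrt\delta .$$

Consequently $\phi^ep_{i'}\lesssim\delta\tau^{-2u-1}$ for every $i'\in S$.

For each $u$, use Lemma 3 to combine all features $\phi^e$ of index $u$ into one feature $\psi_u$, taking $\psi_u=0$ if there are none. For an edge $e=ij$ of index $u$,

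$$z:=\psi_up_i\lesssim\delta\tau^{-2u-1},\qquad \Delta:=|\psi_u(p_i-p_j)|\gtrsim\delta\tau^{-u}.$$

By (1),

$$d_{\psi_u}(e)^2\ge\frac{\Delta^2}{4(z+\Delta)}\ge\frac18\min\Big\{\frac{\Delta^2}{z},\ \Delta\Big\}\gtrsim\delta\tau .\qquad∎$$

*Proof of Proposition 2.* Start with $G'=G$. In each round, apply Lemma 2 afresh to the current graph $G'$.

- If $F$ has a tree with more than $q$ edges, choose a subtree of it. Take $\lceil r/2\rceil$ edges in the first round and $q$ edges in later rounds. Add the features of Lemma 4, delete the vertices of this subtree from $G'$, and continue.
- If every tree of $F$ has at most $q$ edges, add the indicators of the words in Lemma 2(a) and stop.

Each nonfinal round deletes at least one vertex, so the process ends. Every edge of $G$ is handled either when one of its endpoints is deleted or in the final round. Since $\delta\tau\gtrsim\gamma^{1+1/r}$, this gives the stated separation.

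It remains to count the features. The deleted subtrees and the final forest are vertex-disjoint, and their union is $r$-bounded. Each round uses at most as many new features as it contributes edges to this union. For odd $r$, the single feature $\psi_*$ is charged to the extra edge of the first deleted subtree. The total is therefore at most $\nu_r$. ∎

*Completion of the proof of Theorem 1.* Let $\nu_r\le m<\nu_{r+1}$, so that $r\le2K$. Merge the words according to the common refinement of the partitions in Lemma 1. This leaves $n\lesssim L^{K^2}$ words, and every edge retains distance at least $\gamma=\beta/16$. Since $c_0\ge K^{-2}2^{-K^2}$, Proposition 2 gives

$$\beta(\mathbf\Phi)\gtrsim\min\{\beta L^{-K^2},\ \beta^{1+1/r}\}\gtrsim\beta^{1+1/r},$$

with constants depending only on $K$. As $\beta\ge\epsilon$, this proves (3).

For the lower bound in (4), use a different reduction. Take one feature per edge from Lemma 1, divide it by $K^2$, and regard the outputs as new words. The new vectors have mass at most one, and every feature on the new words is also a feature on the original ones. Now $n\le K^2$, $c_0\ge K^{-4}$ and $\gamma=c_1\beta/(K^2L)$. Proposition 2 gives $\beta(\mathbf\Phi)\ge K^{-C}\beta^{1+1/r}/L^2$, after enlarging the absolute constant $C$. ∎

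## 5. EXAMPLES

### 5.1. Random measurements of the signal

**Corollary 1.** *Let $\mathbf\Phi_1$ have i.i.d. standard Gaussian entries. Suppose that no two classes have components with the same affine support, and that exactly $k\ge2$ classes have a component of rank at least $m_1$. Then, with probability one, $G$ is a $k$-clique together with isolated vertices. For $m\ge k-1$ we have $\rho_G\asymp1/\log(1/\epsilon)$. For $1\le m\le k-2$,*

$$\rho_G(m,\epsilon)\asymp\epsilon^{1/r},\qquad r=\Big\lfloor\frac mh\Big\rfloor+\Big\lceil\frac mh\Big\rceil,\qquad h=k-1-m.\tag{9}$$

*Proof.* Supports of dimension at least $m_1$ almost surely project onto $\mathbb R^{m_1}$. Let $A\ne A'$ be supports of smaller dimension, say with $x\in A\setminus A'$. Almost surely $\mathbf\Phi_1$ is injective on the affine hull of $A'\cup\{x\}$, so $\mathbf\Phi_1A\ne\mathbf\Phi_1A'$. This identifies $G$.

Counting the fewest trees needed to cover the clique gives

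$$\nu_{2q}=k-\Big\lceil\frac{k}{q+1}\Big\rceil,\qquad\nu_{2q+1}=k-\Big\lceil\frac{k-1}{q+1}\Big\rceil .$$

Thus $\nu_{2q}\le m$ exactly when $m\ge qh$, and $\nu_{2q+1}\le m$ exactly when $m>qh$. Apply Theorem 1. ∎

The experiment in [1] has five classes. If five classes are mutually confusable, the worst-case retained fractions are as follows.

| Features $m$ | 1 | 2 | 3 | any fixed $m\ge4$ |
|---|---|---|---|---|
| Order of $\rho_G$ | $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon^{1/6}$ | $1/\log(1/\epsilon)$ |

Gaussian side information of fixed variance has no such transitions. There $B_2$ is proportional to the squared Euclidean distance between projected means. The proof of Lemma 3, applied to unit vectors along the differences of the means, gives one row of norm at most one that retains a fraction $K^{-8}$.

### 5.2. Classes with shared components

Every graph arises as a confusability graph. Give each class a private component and each edge a component shared by its endpoints, with all projected supports distinct.

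If $G$ is a star, then $\rho_G\asymp\epsilon^{1/(2m)}$ for $m<\nu_\infty$. If $G$ is a matching, then $\rho_G\asymp\epsilon$ throughout that range. In general, the order $\epsilon$ is improved exactly when $m$ reaches the matching number.

Later transitions are NP-hard to locate. Indeed, $\nu_4=2K/3$ exactly when the vertices of $G$ can be partitioned into paths on three vertices, and deciding this is NP-complete [12].

### 5.3. Identical quantizers

Suppose that independent samples from one of $K$ distributions pass through the same $D$-level quantizer, which may be randomized. This is the identical-channel problem of [8].

**Corollary 2.** *Fix $K,D\ge2$, and consider $K$ distributions on a finite alphabet with pairwise distances $H_{ij}\ge\epsilon$. As $\epsilon\to0$, the worst-case sample complexity with the best identical quantizer is of order $\epsilon^{-1}\log(1/\epsilon)$ if $D\ge K$. If $D<K$, it is of order*

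$$\epsilon^{-1-1/r},\qquad r=\Big\lfloor\frac{D-1}{K-D}\Big\rfloor+\Big\lceil\frac{D-1}{K-D}\Big\rceil .$$

*Proof.* Let $G$ be complete. A quantizer is a column-stochastic matrix $\mathbf Q$ with $D$ rows. For fixed $K$, its sample complexity is of order $1/\beta(\mathbf Q)$ [8, Fact 2.4]. Complete the $(D-1)$-row kernels of Section 4 by one row to obtain the upper bounds. For $D\ge K$, the lower bound follows from Section 3.2.

For $D<K$, use the topics of Section 3.1 with $m=D-1$. Some row $\phi_0$ of $\mathbf Q$ has weight at least $1/D$ on the filler, so $\phi_0p_i\ge1/(2D)$ for every $i$. Let $\mathbf\Phi$ consist of the other rows. Since the columns of $\mathbf Q$ sum to one,

$$d_{\phi_0}(ij)\lesssim|\phi_0(p_i-p_j)|\le\sum_{\phi\text{ row of }\mathbf\Phi}|\phi(p_i-p_j)|\le2\sum_{\phi\text{ row of }\mathbf\Phi}d_\phi(ij).$$

Hence $\beta(\mathbf Q)\lesssim\beta(\mathbf\Phi)\lesssim\epsilon^{1+1/r}$. ∎

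## 6. CONCLUSION

For Poisson side information and admissible kernels, we have found the worst-case order of the gain in [1, Theorem 2], for every fixed confusability graph and number of features. The loss from compression is logarithmic once there is one feature for each edge of a maximal forest of the graph. With fewer features it is polynomial, and its exponent changes exactly at the packing numbers $\nu_r$. The bounds apply to the true low-noise error exponent as well as to the Bhattacharyya bound. They concern the least favorable topics, and we have not optimized their dependence on the number of classes.
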